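# Can One Coin Toss Hide Information Gain From an In-Context Learner?

Claude

*Autonomous unpublished manuscript*

## Abstract

A curious agent should be rewarded for what it learns about its environment, but a sequence model exposes only predictions. Elmoznino et al. (2026) proved that, in general Bayes-adaptive Markov decision processes, no function of finitely many predictive likelihoods is an unbiased estimator of Bayesian information gain. Their proof uses the truncated Hausdorff moment problem to obtain a pair of priors for each reward. We prove the same theorem with one explicit three-state chain that tosses a coin only once. The coin is either known to be fair or has the same unknown face on both sides. The two cases produce the same distribution of trajectories, yet their information gains are zero and half a bit. Because this pair does not depend on the reward, the proof also covers infinite-horizon rewards and gives an explicit lower bound on the bias. A second elementary example shows that the finite-horizon theorem persists in mixing environments.

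## 1 Introduction

Can a perfect predictor tell how much an observation teaches it? The usual measure of what is learned is Bayesian information gain (BIG), the mutual information between the observation and the environment's unknown parameter (Lindley, 1956). An in-context learner does not expose that parameter, so a curiosity reward built on it must work from predictions alone. The main theorem of Elmoznino et al. (2026) says that every such reward with finitely many queries is biased in some environment.

To prove this, it suffices to find two environments with equal predictions and unequal BIG. For a single observation there is a familiar example: a fair coin, and a trick coin that is equally likely to be two-headed or two-tailed. Repeated tosses distinguish them, however, and the theorem's hypotheses appear to call for repetition. The dynamics must be stationary, and the parameter must eventually be learned. The original proof tosses a coin at every step, and so must match as many moments of the prior as the reward can see.

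Our observation is that neither hypothesis requires a second toss. A stationary chain can toss the coin as it leaves a state for good, and one toss identifies a trick coin completely. Only the mean of the prior then needs to be matched. This gives three results:

1. A short proof of the full impossibility theorem, with no moment problem and no dependence on the reward's horizon.
2. An extension, from the same example, to rewards that use the whole predictor and the whole infinite trajectory.
3. A version for mixing environments with no absorbing states, in which the reward is biased at every history.

## 2 Problem Setting and Notation

**Environment.** We use the setting of Elmoznino et al. (2026). A Bayes-adaptive MDP (BAMDP) draws a parameter $\theta$ from a prior once, and then generates states by $s_{t+1}\sim p(\cdot\mid s_t,a_t,\theta)$. The history preceding $s_t$ is $h_t=(s_1,a_1,\dots,s_{t-1},a_{t-1})$. Our examples have a single action, which we omit from the notation.

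**Information gain.** BIG is $I(s_t;\theta\mid h_t)$, evaluated at the realized history and measured in bits. We write $\mathrm H_{\rm bin}$ for the binary entropy function.

**In-context predictions.** The *trajectory law* $P^M$ of a BAMDP $M$ is the distribution of its trajectory after averaging over $\theta$. An exactly Bayesian in-context learner $\rho$ returns the conditional probabilities of this law:

$$\rho(X\mid Y)=P^M(X\mid Y). \tag{1}$$

## 3 Prior Work on Identifying Information Gain

**Moment matching.** The only earlier proof we know is that of Elmoznino et al. (2026, Appendix C.2). It uses a two-state chain that flips with probability $\theta$, so the probability of a path of length $Q$ is a polynomial of degree $Q-1$ in $\theta$. For a reward with horizon $Q$, the truncated moment problem supplies two priors that agree on $Q-1$ moments but disagree on the mean of $\mathrm H_{\rm bin}(\theta)$. We keep their strategy of comparing two environments that $\rho$ cannot distinguish, and replace the construction.

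**Noise versus ignorance.** It is well known that a single predictive distribution does not separate these two sources of uncertainty. Wen et al. (2021, Section 2.2) illustrate this with a known coin and a trick coin, and we borrow that comparison. Bergna et al. (2026, Proposition 1) give a Gaussian version for prior-fitted networks. These examples do not prove the theorem, because a reward may also query joint predictions. Joint predictions of repeated trials do separate the two coins, a principle that Johnson et al. (2024) exploit.

**Mixtures of Markov chains.** A single-action BAMDP is a mixture of Markov chains. For recurrent chains, the trajectory law determines the prior on the visited rows of the transition matrix (Diaconis and Freedman, 1980; see Fortini and Petrone, 2017, Section 2.1). Our first example is an elementary case of this uniqueness failing at a transient state. Our second uses a standard fact about random walks in independent random environments (see Bogachev, 2007, for the model): until the walk revisits a site, it is distributed as the walk with averaged transition probabilities. We claim neither phenomenon as new. Our contribution is their use to prove the theorem.

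## 4 Separating Information Gain From Prediction

Section 4.1 recalls the assumptions and the class of rewards. Section 4.2 states the theorem and its extension, and Section 4.3 adds mixing.

### 4.1 Assumptions and Rewards

We number the assumptions as Elmoznino et al. (2026) do:

- (i) Given $\theta$, the dynamics are Markov and time-homogeneous.
- (ii) The predictions of $\rho$ are exactly Bayesian.
- (iii) They remain so when observations are masked, with the masked observations marginalized out.
- (iv) The posterior $p(\theta\mid h_t)$ converges to the point mass at the true parameter.
- (v) Actions come from the policy, and conditioning on future actions leaves the posterior unchanged.
- (vi) The chain mixes given $\theta$, meaning that $I(s_t;s_{t+k}\mid\theta,h_t,a_{t:t+k-1})\to0$ as $k\to\infty$.

Assumptions (ii) and (iii) are expressed by (1). Let $\mathcal M$ consist of the BAMDPs that satisfy (i)–(v) and whose transitions, given $\theta$, are neither deterministic nor independent across time. As in the original theorem, (vi) is not part of the definition of $\mathcal M$.

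**Definition 1 (Class $\mathcal F$).** A reward belongs to $\mathcal F$ if it has the form

$$r_t=f\bigl(\rho(X_1\mid Y_1),\dots,\rho(X_n\mid Y_n)\bigr),$$

where each $X_i$ is an observation, each $Y_i$ is a finite part of the trajectory, and $f:[0,1]^n\to\mathbb R$ is arbitrary.

We take $t\ge2$, so that $s_t$ results from a transition. The boundary case $t=1$ is covered at the end of Appendix A.1.

### 4.2 Limits on Rewards in General BAMDPs

**Theorem 1 (Impossibility; Elmoznino et al., 2026, Theorem 1).** *For each $r_t\in\mathcal F$, there are $M\in\mathcal M$ and a history $h_t$ of positive probability such that*

$$\mathbb E^M[r_t\mid h_t]\ne I(s_t;\theta\mid h_t).$$

The proof (Appendix A.1) uses a chain that waits for a geometric time, tosses a coin, and displays the result forever. It uses nothing about the form of the reward, so it gives more. Call $R$ a *predictive reward* if it is computed from the entire predictor $\rho$ and the entire infinite trajectory, by a rule that is the same in all environments. We require only that its conditional expectations exist.

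**Corollary 1.1 (One pair for all rewards and horizons).** *There are two fixed three-state environments in $\mathcal M$ with the following property. For every $t\ge2$ and every predictive reward $R$, one of them has a history of positive probability at which*

$$\bigl|\mathbb E[R\mid h_t]-I(s_t;\theta\mid h_t)\bigr|\ge\tfrac14 .$$

*In particular, no sequence of predictive rewards is asymptotically unbiased on all of $\mathcal M$.*

See Appendix A.2 for the proof.

### 4.3 Mixing Setting

The three-state example uses absorbing states and one point-mass prior. Both are allowed in $\mathcal M$, and for rewards in $\mathcal F$ both can be avoided.

**Theorem 2 (Impossibility under mixing).** *For each $r_t\in\mathcal F$, there are finite environments $W_q\in\mathcal M$, indexed by $0<q<\frac12$, that satisfy (vi) and have irreducible aperiodic kernels and non-degenerate priors. They have the same possible histories. At each such history $h_t$, the value $\mathbb E^{W_q}[r_t\mid h_t]$ does not depend on $q$, while*

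$$I(s_t;\theta\mid h_t)=1-\mathrm H_{\rm bin}(q).$$

*Hence, for all but finitely many $q$, the reward is biased at every possible history $h_t$.*

The proof (Appendix A.3) puts a separate coin at each site of a cycle. The cycle is long enough that the reward never sees a coin tossed twice.

**Summary.** When each coin is tossed at most once, predictions depend only on its mean bias. BIG also depends on how uncertain that bias is, so predictions cannot determine it.

## 5 Discussion and Future Work

**The role of mixing.** Elmoznino et al. (2026, Appendix C.7) recover BIG under (vi) as an iterated limit of their gap reward, and note that this limit may fail without (vi). Corollary 1.1 shows that if (vi) is simply dropped, every other predictive reward fails too. Theorem 2 is consistent with their positive result, since the length of its cycle depends on the reward's horizon.

**Comparing the constructions.** The moment-matching environments have two states and strictly positive transition probabilities. Theorem 1 does not ask for these features, and our examples do not have them. In exchange, ours are explicit, and their bias does not shrink as the horizon grows. It would be useful to know the smallest achievable bias at a given horizon when the number of states and the mixing time are bounded.

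## Appendix A: Proofs for Theoretical Results

### A.1 Proof of Theorem 1

**Theorem 1 (restated).** *For each $r_t\in\mathcal F$, there are $M\in\mathcal M$ and a history $h_t$ of positive probability such that $\mathbb E^M[r_t\mid h_t]\ne I(s_t;\theta\mid h_t)$.*

**Step 1: Two environments in $\mathcal M$.** Take states $\{0,+,-\}$, one action, and $s_1=0$. The states $+$ and $-$ are absorbing, and

$$p(0\mid0,\theta)=\frac12,\qquad p(+\mid0,\theta)=\frac{\theta}{2},\qquad p(-\mid0,\theta)=\frac{1-\theta}{2}.$$

In $M_{\rm fair}$, let $\theta=\frac12$ surely. In $M_{\rm trick}$, let $\theta$ be uniform on $\{0,1\}$.

With $\rho$ given by (1), assumptions (i)–(iii) and (v) hold by construction. Assumption (iv) is trivial in $M_{\rm fair}$. It holds in $M_{\rm trick}$ because the chain almost surely leaves $0$, and the state it enters reveals $\theta$. Finally, for every $\theta$, the next state is $0$ with probability $\frac12$ from state $0$ and with probability zero from the other states. The transitions are therefore neither deterministic nor independent across time.

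**Step 2: The expected rewards agree.** A finite path leaves $0$ at most once, so its probability is an affine function of $\theta$. Both priors have mean $\frac12$, so the two environments have the same trajectory law. By (1), they have the same $\rho$. Thus $r_t$ is the same function of the trajectory in both, and $\mathbb E[r_t\mid h_t]$ is the same in both.

**Step 3: The information gains differ.** The history $h_t=(0,\dots,0)$ has probability $2^{-(t-2)}$ for every $\theta$, so at this history the posterior equals the prior. In $M_{\rm fair}$, the parameter is constant and BIG is $0$. In $M_{\rm trick}$, the state $s_t$ reveals the uniform bit $\theta$ with probability $\frac12$, and otherwise leaves it uniform. There BIG is $\frac12$.

**Conclusion.** At this history, the common value of $\mathbb E[r_t\mid h_t]$ cannot equal both $0$ and $\frac12$. ∎

**Remark (the case $t=1$).** If the initial state may depend on $\theta$, draw $s_1\sim p(\cdot\mid0,\theta)$. The same proof then applies at $t=1$, with the empty history. If the initial state must be independent of $\theta$, then BIG at $t=1$ is identically zero, and the theorem has to be read with $t\ge2$.

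### A.2 Proof of Corollary 1.1

The law of an infinite trajectory is determined by the probabilities of its finite prefixes. Step 2 above therefore applies to any predictive reward $R$. At the all-zero history, $\mathbb E[R\mid h_t]$ takes a common value $c$ in $M_{\rm fair}$ and $M_{\rm trick}$. By Step 3, the absolute biases are $|c|$ and $|c-\frac12|$, and one of these is at least $\frac14$. Along any sequence of rewards, the two biases thus cannot both tend to zero. ∎

### A.3 Proof of Theorem 2

**Step 1: A cycle of coins.** Choose $Q\ge t$ at least as large as every time index queried by $r_t$, and put $N=2Q$. The environment $W_q$ has states $\mathbb Z/N\mathbb Z$, one action, and $s_1=0$. Its parameter $\theta=(\theta_x)_{x\in\mathbb Z/N\mathbb Z}$ has independent coordinates, each uniform on $\{q,1-q\}$. The transitions are

$$p(x+1\mid x,\theta)=\theta_x,\qquad p(x+2\mid x,\theta)=1-\theta_x .$$

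**Step 2: The assumptions hold.** Assumptions (i)–(iii) and (v) hold as before. Every transition is random. The states are dependent given $\theta$, since $s_3=2$ is possible after $s_2=1$ but not after $s_2=2$.

For each $\theta$, the steps of size one make the chain irreducible. It is aperiodic because it has closed paths of lengths $N$ and $N-1$. The $k$-step distribution of a finite irreducible aperiodic chain converges to a limit that does not depend on the starting state. Mutual information is continuous on finite alphabets, so (vi) follows.

For (iv), let $u_x$ and $v_x$ count the steps of size one and two taken so far from $x$. The posterior odds of $\theta_x=q$ against $\theta_x=1-q$ are

$$\Bigl(\frac{q}{1-q}\Bigr)^{u_x-v_x}.$$

Almost surely, every site is visited infinitely often. By the strong law of large numbers, $u_x-v_x$ tends to $-\infty$ if $\theta_x=q$ and to $+\infty$ otherwise. The posterior therefore concentrates on the true value at each of the finitely many sites.

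**Step 3: The expected rewards agree.** By time $Q$ the walk has advanced at most $2(Q-1)<N$ sites, so it has visited no site twice. Given $\theta$, the probability of a possible path $s_{1:Q}$ is a product of $Q-1$ factors that involve distinct coordinates of $\theta$. Under the prior these factors are independent, each with mean $\frac12$. Every possible path thus has probability $2^{-(Q-1)}$, whatever $q$ is. By (1), neither the queried likelihoods nor $\mathbb E^{W_q}[r_t\mid h_t]$ depend on $q$.

**Step 4: The information gains differ.** By Step 3, given any possible $h_t$, the state $s_t$ is uniform on two values. Given $\theta$ as well, these values have probabilities $q$ and $1-q$ in some order. Hence

$$I(s_t;\theta\mid h_t)=\mathrm H(s_t\mid h_t)-\mathrm H(s_t\mid h_t,\theta)=1-\mathrm H_{\rm bin}(q).$$

**Conclusion.** This quantity is strictly decreasing on $(0,\frac12)$, so at each history the reward is unbiased for at most one $q$. There are finitely many histories $h_t$, which proves the last claim. ∎
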